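\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Pt}{\mathcal{P}_{\mathcal{T}}}
\newcommand{\Uad}{\mathcal{U}_{\rm ad}}
\newcommand{\Uadh}{\mathcal{U}_{{\rm ad},h}}
\newcommand{\WS}{{\rm WS}_{\mathcal{D}}}
\newcommand{\bu}{\overline{u}}
\newcommand{\by}{\overline{y}}
\newcommand{\bp}{\overline{p}}
\newcommand{\avg}[1]{\langle #1\rangle}

\begin{document}

\title[Super-convergence for the pure Neumann control problem]{A short proof of super-convergence for gradient discretisations of the pure Neumann control problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

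\begin{abstract}
This article gives a short proof of the super-convergence theorem of Droniou, Nataraj and Shylaja for a pure Neumann control problem with box and zero average constraints. We work under their assumptions on the scheme, on the regularity of the solution and on the active set, with regular meshes whose cells are star-shaped with respect to their centroids. The post-processed control, the state and the adjoint then converge at the rate $h^{2-1/2^*}$ if the scheme satisfies a discrete Sobolev imbedding with exponent $2^*$, and at the rate $h^2$ if it is $L^\infty$ stable. The proof compares the discrete control with a projection of the exact adjoint on the discrete admissible set, instead of an interpolant of the exact control. A sign argument handles the integral constraint, and one computation gives both rates.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

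Let $\Omega\subset\R^d$ ($d\le 3$) be a bounded domain with outer normal $\mathbf n$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\avg{v}$ for the average of $v$ over $\Omega$. The problem under study is
\begin{subequations}\label{model}
\begin{align}
&\min_{u\in\Uad}\ \frac12\|y-\by_d\|^2+\frac\alpha2\|u\|^2\quad\text{subject to}\\
&-{\rm div}(A\nabla y)=u+f\ \text{ in }\Omega,\qquad A\nabla y\cdot\mathbf n=0\ \text{ on }\partial\Omega,\qquad \avg{y}=0.
\end{align}
\end{subequations}
The data are $\alpha>0$, two functions $f,\by_d\in L^2(\Omega)$ of zero average, and a symmetric, bounded, measurable and uniformly elliptic matrix field $A$. Given $-\infty\le a<0<b\le+\infty$, the controls range over
\[
\Uad=\{u\in L^2(\Omega)\,:\,a\le u\le b,\ \avg{u}=0\}.
\]

Droniou, Nataraj and Shylaja \cite{DNS} approximate \eqref{model} by the gradient discretisation method (GDM), with piecewise constant controls. Their main result is that a post-processed control converges at a quadratic or nearly quadratic rate, under conditions on the scheme, the mesh, the active set and the regularity of the solution. These conditions are recalled in Subsection \ref{sec:super}. We give a new proof of this result, with the same norms and the same dependence of the constants. It has the following features.
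\begin{itemize}
\item The discrete control is compared with $u_h^*$, the $L^2$ projection of $-\bp/\alpha$ on the discrete admissible set, where $\bp$ is the exact adjoint. By definition, $u_h^*$ is admissible and solves a discrete variational inequality. Stability is then immediate (Lemma \ref{lem:stab}).
\item The constraints are handled by one estimate, in which the PDE plays no role (Lemma \ref{lem:key}). The difference between $u_h^*$ and the cell averages of the exact control has zero average, and has a single sign outside the cells where a constraint switches. At least half of its $L^1$ norm therefore lies in these cells.
\item One computation gives both rates, for the control, the state and the adjoint together. It uses no point values, no quadrature estimate and no bound on the multiplier of the integral constraint.
\end{itemize}

Super-convergence of post-processed controls goes back to Meyer and R\"osch \cite{MR}, for conforming finite elements and Dirichlet conditions. Their method was carried over to the GDM in \cite{DNS17,DNS} and to fourth order equations in \cite{Sh}. It rests on the interpolant of the control at the centroids of the cells, and on writing the optimality condition at these points; a modified interpolant is used in \cite{KP}. The centroid interpolant does not preserve the zero average, which leaves a gap in the argument of \cite{DNS} (see Remark \ref{rem:gap}). The proof below avoids this step.

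Several of our ingredients are borrowed. From \cite{MR,DNS17,DNS} we keep the splitting of the mesh into two families of cells, the duality argument for the error of cell averaging, and the monotonicity of the discrete adjoint with respect to the control. Lemma \ref{lem:proj} is the projection formula of \cite{DNS}, which we prove again. The inequality \eqref{falk} is an instance of Falk's argument \cite{Falk}. Treating the control as a projection of the adjoint is the viewpoint of \cite{Hinze,GKVW}. The mirror image of $u_h^*$, obtained by projecting the discrete adjoint on the continuous admissible set, is used in a posteriori analysis \cite{KRS}. What we add is the use of $u_h^*$ for super-convergence, together with Lemma \ref{lem:key}.

\medskip

Section \ref{sec:gdm} introduces the GDM and its solution operator. In Section \ref{sec:main}, we state the basic error estimate and the super-convergence theorem, and then establish the properties of $u_h^*$. The two theorems are deduced from these properties in the appendix, Section \ref{sec:app}.

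\medskip

We close the introduction with the optimality system \cite[Chapter 2]{Lions}. The solution $(\by,\bu)\in H^1(\Omega)\times\Uad$ of \eqref{model} and an adjoint $\bp\in H^1(\Omega)$, defined up to an additive constant, satisfy $\avg{\by}=0$ and
\begin{subequations}\label{kkt}
\begin{align}
(A\nabla\by,\nabla w)&=(\bu+f,w)&&\forall w\in H^1(\Omega),\\
(A\nabla\bp,\nabla w)&=(\by-\by_d,w)&&\forall w\in H^1(\Omega),\\
(\bp+\alpha\bu,v-\bu)&\ge0&&\forall v\in\Uad.\label{vi}
\end{align}
\end{subequations}
The inequality \eqref{vi} says that $\bu$ is the $L^2$ projection of $-\bp/\alpha$ on $\Uad$.

\section{GDM for the pure Neumann diffusion problem}\label{sec:gdm}

\subsection{Gradient discretisation and solution operator}

\begin{definition}[Gradient discretisation \cite{GDM,DNS}]
A gradient discretisation $\D$ consists of a finite dimensional real space $X_\D$ and linear maps $\Pi_\D:X_\D\to L^2(\Omega)$ and $\nabla_\D:X_\D\to L^2(\Omega)^d$ such that
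\begin{itemize}
\item $\|w\|_\D:=(\|\nabla_\D w\|^2+\avg{\Pi_\D w}^2)^{1/2}$ is a norm on $X_\D$,
\item some $1_\D\in X_\D$ satisfies $\Pi_\D1_\D=1$ and $\nabla_\D1_\D=0$.
\end{itemize}
\end{definition}

Let $C_\D=\max_{w\ne0}\|\Pi_\D w\|/\|w\|_\D$. The notation $X\lesssim Y$ stands for $X\le CY$ with $C$ depending only on $\Omega$, $A$ and an upper bound of $C_\D$.

On $X_{\D,\star}=\{w\in X_\D:\avg{\Pi_\D w}=0\}$ we have $\|w\|_\D=\|\nabla_\D w\|$. Hence, for each $F\in L^2(\Omega)$, a unique $\psi_\D\in X_{\D,\star}$ solves the gradient scheme
\begin{equation}\label{gs}
(A\nabla_\D\psi_\D,\nabla_\D w)=(F,\Pi_\D w)\qquad\forall w\in X_{\D,\star}.
\end{equation}
We set $GF=\Pi_\D\psi_\D$. Note that $GF$ does not change if a constant is added to $F$.

\begin{proposition}[Stability and symmetry]\label{prop:G}
The operator $G$ is self-adjoint on $L^2(\Omega)$, and $\|GF\|+\|\psi_\D\|_\D\lesssim\|F\|$.
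\end{proposition}

\begin{proof}
If $\psi_\D'$ corresponds to $F'$, then $(F,GF')=(A\nabla_\D\psi_\D,\nabla_\D\psi'_\D)$, which is symmetric. For $F'=F$ this gives $\|\psi_\D\|_\D^2\lesssim\|F\|\,\|GF\|$, and $\|GF\|\le C_\D\|\psi_\D\|_\D$.
\end{proof}

\subsection{Error estimate for the diffusion problem}

The following standard result \cite[Chapter 3]{GDM} is needed for Theorem \ref{th:basic} only. If $\psi\in H^1(\Omega)$ solves the homogeneous Neumann problem $-{\rm div}(A\nabla\psi)=F\in L^2(\Omega)$, then
\begin{equation}\label{ws}
\|\psi-\avg{\psi}-GF\|\lesssim\WS(\psi),
\end{equation}
where
\begin{align*}
\WS(\psi)={}&\min_{w\in X_\D}\big(\|\Pi_\D w-\psi\|+\|\nabla_\D w-\nabla\psi\|\big)\\
&+\max_{w\in X_\D\setminus\{0\}}\frac{|(A\nabla\psi,\nabla_\D w)-(F,\Pi_\D w)|}{\|w\|_\D}.
\end{align*}

\section{GDM for the optimality system and main results}\label{sec:main}

\subsection{The scheme for the control problem}

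Let $\T$ be a finite partition of $\Omega$ into polytopal cells, and let $h$ be their largest diameter. Denote by $\Pt$ the $L^2$ projector on piecewise constant functions, by $\Uadh$ the set of piecewise constant elements of $\Uad$, and by $P_{[a,b]}(t)=\min(b,\max(a,t))$ the cut-off function. Averaging preserves the constraints, so $\Pt(\Uad)\subset\Uadh$.

The scheme looks for $(\by_\D,\bp_\D,\bu_h)\in X_{\D,\star}\times X_\D\times\Uadh$ such that
\begin{subequations}\label{dkkt}
\begin{align}
(A\nabla_\D\by_\D,\nabla_\D w)&=(\bu_h+f,\Pi_\D w)&&\forall w\in X_{\D,\star},\\
(A\nabla_\D\bp_\D,\nabla_\D w)&=(\Pi_\D\by_\D-\by_d,\Pi_\D w)&&\forall w\in X_\D,\\
(\Pi_\D\bp_\D+\alpha\bu_h,v_h-\bu_h)&\ge0&&\forall v_h\in\Uadh.\label{dvi}
\end{align}
\end{subequations}
From now on we fix solutions of \eqref{kkt} and \eqref{dkkt} whose adjoints have the same, arbitrary, average $m=\avg{\bp}=\avg{\Pi_\D\bp_\D}$. Since $\bp_\D-m1_\D\in X_{\D,\star}$,
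\begin{equation}\label{reduced}
\Pi_\D\by_\D=G(\bu_h+f),\qquad \Pi_\D\bp_\D=m+G(\Pi_\D\by_\D-\by_d).
\end{equation}

\subsection{Basic error estimate}

The first result is \cite[Theorem 3.1]{DNS}, without the term $\|\bu-\Pt\bu\|$ that appears there on the right-hand side. It is a by-product of the method.

\begin{theorem}[Control estimate]\label{th:basic}
For some $C$ depending only on $\alpha$,
\[
\|\bu-\bu_h\|\lesssim C\big(\|\bp-\Pt\bp\|+\WS(\by)+\WS(\bp)\big).
\]
\end{theorem}

\subsection{Super-convergence after post-processing}\label{sec:super}

The mesh is now regular in the sense of \cite[Section 3.2]{DNS17}: each cell $K$ is star-shaped with respect to its centroid, and contains the ball of radius ${\rm diam}(K)/\eta$ centred there. Star-shapedness is not restated in \cite{DNS}, whose proof nevertheless relies on cellwise approximation estimates around the centroids. We write $\lesssim_\eta$ when the hidden constant also depends on $\eta$, and $\|\cdot\|_K$, $(\cdot,\cdot)_K$ for the norm and inner product of $L^2(K)$. The geometry of the cells is used only through the classical Poincar\'e inequality
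\begin{equation}\label{poinc}
\|v-\Pt v\|_K\lesssim_\eta h\|\nabla v\|_K\qquad\forall K\in\T,\ \forall v\in H^1(K),
\end{equation}
whose proof is recalled at the end of the appendix.

Let $\T_2$ be the set of cells $K$ such that $\bu=a$ a.e.\ on $K$, or $\bu=b$ a.e.\ on $K$, or $a<\bu<b$ a.e.\ on $K$. Let $\T_1=\T\setminus\T_2$, and let $\Omega_i$ be the union of the cells of $\T_i$. The assumptions of \cite{DNS} are the following.
\begin{itemize}
\item[\bf(A1)] To each $w\in H^2(\Omega)$ is associated $w_\T\in L^2(\Omega)$ such that
\begin{align}
|(w-w_\T,\Pi_\D v)|&\lesssim h^2\|w\|_{H^2(\Omega)}\|\Pi_\D v\|\qquad\forall v\in X_\D,\label{A1a}\\
\|\Pt(w-w_\T)\|&\lesssim h^2\|w\|_{H^2(\Omega)},\label{A1b}
\end{align}
and, if $w$ solves the homogeneous Neumann problem with source $g\in H^1(\Omega)$,
\begin{equation}\label{A1c}
\|w_\T-\avg{w}-Gg\|\lesssim h^2\|g\|_{H^1(\Omega)}.
\end{equation}
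\item[\bf(A2)] $\|\Pi_\D v-\Pt\Pi_\D v\|\lesssim h\|\nabla_\D v\|$ for all $v\in X_\D$.
\item[\bf(A3)] $\|\Pi_\D v\|_{L^{2^*}(\Omega)}\lesssim\|v\|_\D$ for all $v\in X_\D$, where $2^*\in[2,\infty)$ if $d\le2$ and $2^*=6$ if $d=3$.
\item[\bf(A4)] $|\Omega_1|\lesssim h$, and the broken norm $\|\bu\|_{W^{1,\infty}(\T_1)}$ is finite.
\end{itemize}
For $\bp\in H^2(\Omega)$, the post-processed controls are
\[
\widetilde u=P_{[a,b]}(-\alpha^{-1}\bp_\T),\qquad \widetilde u_h=P_{[a,b]}(-\alpha^{-1}\Pi_\D\bp_\D).
\]
The next statement gathers Theorems 3.5 and 3.6 and Corollary 3.8 of \cite{DNS}.

\begin{theorem}[Super-convergence]\label{th:main}
Let the mesh be regular as above, and let {\rm(A1)}, {\rm(A2)} and {\rm(A4)} hold. Assume that $\by,\bp\in H^2(\Omega)$, $f,\by_d\in H^1(\Omega)$ and $\avg{\bp}=\avg{\Pi_\D\bp_\D}$. Set
\begin{align*}
\mathcal E&=\|\widetilde u-\widetilde u_h\|+\|\by_\T-\Pi_\D\by_\D\|+\|\bp_\T-\Pi_\D\bp_\D\|,\\
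\mathcal F&=\|\by_d\|_{H^1(\Omega)}+\|f\|_{H^1(\Omega)}+\|\by\|_{H^2(\Omega)}+\|\bp\|_{H^2(\Omega)}.
\end{align*}
\begin{itemize}
\item[(i)] If {\rm(A3)} holds then, with $C$ depending only on $\alpha$,
\[
\mathcal E\lesssim_\eta Ch^{2-\frac1{2^*}}\|\bu\|_{W^{1,\infty}(\T_1)}+Ch^2\mathcal F.
\]
\item[(ii)] If $\|GF\|_{L^\infty(\Omega)}\le\delta\|F\|$ for all $F\in L^2(\Omega)$ then, with $C$ depending only on $\alpha$ and $\delta$,
\[
\mathcal E\lesssim_\eta Ch^2\big(\|\bu\|_{W^{1,\infty}(\T_1)}+\mathcal F\big).
\]
\end{itemize}
\end{theorem}

\subsection{Discussion on the comparison control}\label{sec:comp}

Let $u_h^*$ be the $L^2$ projection of $-\bp/\alpha$ on $\Uadh$. It is characterised by $u_h^*\in\Uadh$ and
\begin{equation}\label{svi}
(\bp+\alpha u_h^*,v_h-u_h^*)\ge0\qquad\forall v_h\in\Uadh.
\end{equation}
The corresponding discrete state and adjoint are
\[
y^*=G(u_h^*+f),\qquad p^*=m+G(y^*-\by_d).
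\]
We compare $u_h^*$ first with $\bu_h$, and then with $\Pt\bu$.

\begin{lemma}[Stability]\label{lem:stab}
The function $e=u_h^*-\bu_h$ satisfies
\[
y^*-\Pi_\D\by_\D=Ge,\qquad p^*-\Pi_\D\bp_\D=G^2e,\qquad \alpha\|e\|\le\|\Pt(p^*-\bp)\|.
\]
\end{lemma}

\begin{proof}
The two identities follow from \eqref{reduced}. Add \eqref{svi} with $v_h=\bu_h$ to \eqref{dvi} with $v_h=u_h^*$. As $G$ is self-adjoint and $e$ is piecewise constant,
\[
\alpha\|e\|^2\le(\Pi_\D\bp_\D-\bp,e)=(p^*-\bp,e)-\|Ge\|^2\le\|\Pt(p^*-\bp)\|\,\|e\|.\qedhere
\]
\end{proof}

\begin{lemma}[Projection formulas]\label{lem:proj}
There are constants $c$ and $c_h$ such that
\[
\bu=P_{[a,b]}(-\alpha^{-1}\bp+c),\qquad u_h^*=P_{[a,b]}(-\alpha^{-1}\Pt\bp+c_h).
\]
Moreover, $u_h^*$ is the projection of $-\alpha^{-1}\Pt\bp$ on $\Uad$.
\end{lemma}

\begin{proof}
Let $g\in L^2(\Omega)$. The continuous map $t\mapsto\avg{P_{[a,b]}(g+t)}$ tends to $a<0$ at $-\infty$ and to $b>0$ at $+\infty$, by monotone convergence. It thus vanishes at some $t$, for which $U=P_{[a,b]}(g+t)\in\Uad$. For $v\in\Uad$ we have $(g-U,v-U)=(g+t-U,v-U)\le0$, the last integrand being nonpositive. So $U$ is the projection of $g$ on $\Uad$.

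For $g=-\bp/\alpha$ this gives $U=\bu$. For $g=-\Pt\bp/\alpha$, the function $U$ is piecewise constant and satisfies \eqref{svi}, so $U=u_h^*$.
\end{proof}

By the chain rule for truncations \cite[Theorem 7.8]{GT}, $\bu\in H^1(\Omega)$ and
\begin{equation}\label{chain}
\nabla\bu(x)=0\quad\text{or}\quad\nabla\bu(x)=-\alpha^{-1}\nabla\bp(x),\qquad\text{for a.e. }x\in\Omega.
\end{equation}
Taking $v=0$ in \eqref{vi} gives $\alpha\|\bu\|\le\|\bp\|$, and therefore
\begin{equation}\label{uH1}
\|\bu\|_{H^1(\Omega)}\le\alpha^{-1}\|\bp\|_{H^1(\Omega)}.
\end{equation}

\begin{lemma}[Distance to the cell averages]\label{lem:key}
Let the mesh be regular, $\bp\in H^2(\Omega)$ and $M=\|\nabla\bu\|_{L^\infty(\Omega_1)}<\infty$. For $s\in[2,\infty]$ and $\frac1s+\frac1{s'}=1$,
\[
\|\Pt\bu-u_h^*\|_{L^{s'}(\Omega)}\lesssim_\eta h\,|\Omega_1|^{1-\frac1s}M+\alpha^{-1}h^2\|\bp\|_{H^2(\Omega)}.
\]
\end{lemma}

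\begin{proof}
Set $z=\Pt\bu-u_h^*$ and $\phi=-\alpha^{-1}\bp+c$, so that $\bu=P_{[a,b]}(\phi)$. Since admissible controls have zero average, $\bu$ and $u_h^*$ are also the projections of $\phi$ on $\Uad$ and $\Uadh$.

\smallskip
\textbf{Step 1}: reduction to the $L^2$ norm.

On a cell of $\T_2$, the function $\phi$ stays in one of the three intervals on which $P_{[a,b]}$ is affine, so $\Pt\bu=P_{[a,b]}(\Pt\phi)$. Hence
\[
z=P_{[a,b]}(\Pt\phi)-P_{[a,b]}(\Pt\phi+c_h-c)\quad\text{on }\Omega_2.
\]
Since $P_{[a,b]}$ is nondecreasing, $z$ does not change sign on $\Omega_2$. As $\avg{z}=0$, we get $\int_{\Omega_2}|z|=|\int_{\Omega_1}z|$, and thus $\|z\|_{L^1(\Omega)}\le2\|z\|_{L^1(\Omega_1)}\le2|\Omega_1|^{1/2}\|z\|$. H\"older's inequality then yields
\begin{equation}\label{reverse}
\|z\|_{L^{s'}(\Omega)}\le\|z\|_{L^1(\Omega)}^{1-\frac2s}\|z\|^{\frac2s}\le2|\Omega_1|^{\frac12-\frac1s}\|z\|.
\end{equation}

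\textbf{Step 2}: estimate of the $L^2$ norm.

The two projection inequalities give $(\phi-u_h^*,z)\le0$ and $(\phi-\bu,u_h^*-\bu)\le0$. As $z$ is piecewise constant,
\begin{equation}\label{falk}
\|z\|^2=(\bu-u_h^*,z)\le(\phi-\bu,u_h^*-\Pt\bu)\le(\phi-\bu,\bu-\Pt\bu).
\end{equation}
On a cell of $\T_2$, one of the last two factors vanishes. On a cell $K\in\T_1$, by \eqref{poinc},
\[
(\phi-\bu,\bu-\Pt\bu)_K=(\phi-\Pt\phi,\bu-\Pt\bu)_K-\|\bu-\Pt\bu\|_K^2\lesssim_\eta h^2\|\nabla\phi\|_K\|\nabla\bu\|_K.
\]
For a.e.\ $x,x'\in K$, \eqref{chain} shows that either $\nabla\bu(x')=0$ or $|\nabla\phi(x')|\le M$. In both cases,
\[
|\nabla\phi(x)|\,|\nabla\bu(x')|\le M^2+M|\nabla\phi(x)-\nabla\phi(x')|.
\]
Take the norm in $L^2(K\times K)$ and set $\sigma_K=\|\nabla\phi-\Pt\nabla\phi\|_K$ to obtain
\[
\|\nabla\phi\|_K\|\nabla\bu\|_K\le M^2|K|+2M|K|^{1/2}\sigma_K\le2M^2|K|+\sigma_K^2.
\]
Summing over $K\in\T_1$ and applying \eqref{poinc} to $\nabla\phi$, we arrive at
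\[
\|z\|^2\lesssim_\eta h^2M^2|\Omega_1|+\alpha^{-2}h^4\|\bp\|_{H^2(\Omega)}^2.
\]
The lemma follows from \eqref{reverse} and $|\Omega_1|\le|\Omega|$.
\end{proof}

\begin{remark}[The centroid interpolant]\label{rem:gap}
In the arXiv version of \cite{DNS}, Step 3 of the proof of Theorem 3.5 uses the centroid interpolant $\widehat u$ of $\bu$ as a test function in \eqref{dvi}. This requires $\avg{\widehat u}=0$, which can fail. For instance, cut the unit square into $N^2$ equal squares and take $A={\rm Id}$, $b=-a=2$. Then $\bu=\cos(2\pi Nx_1)$, $\bp=-\alpha\bu$ and $\by=0$ solve \eqref{kkt} with $f=-\bu$ and $\by_d=\Delta\bp$, whereas $\widehat u\equiv-1$. Theorem \ref{th:main} shows that the conclusions of \cite{DNS} are not affected.
\end{remark}

\section{Appendix}\label{sec:app}

\begin{proof}[Proof of Theorem \ref{th:basic}]
The projection on $\Uad$ is $1$-Lipschitz, so Lemma \ref{lem:proj} gives $\|\bu-u_h^*\|\le\alpha^{-1}\|\bp-\Pt\bp\|$. Furthermore,
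\[
\bp-p^*=\big[\bp-m-G(\by-\by_d)\big]+G\big[\by-G(\bu+f)\big]+G^2(\bu-u_h^*).
\]
By \eqref{ws} and Proposition \ref{prop:G}, $\|\bp-p^*\|\lesssim\WS(\bp)+\WS(\by)+\|\bu-u_h^*\|$. It remains to use $\|u_h^*-\bu_h\|\le\alpha^{-1}\|\bp-p^*\|$, from Lemma \ref{lem:stab}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $s=2^*$ in case (i) and $s=\infty$ in case (ii). The letter $C$ denotes constants with the dependence stated in the theorem. By Proposition \ref{prop:G} and the assumptions, for all $F\in L^2(\Omega)$,
\begin{equation}\label{Gbounds}
\|GF-\Pt GF\|\lesssim h\|F\|,\qquad\|GF\|_{L^s(\Omega)}\lesssim C\|F\|.
\end{equation}
Set $R=h^{2-\frac1s}\|\bu\|_{W^{1,\infty}(\T_1)}+h^2\mathcal F$, and write $v=\mathcal O(R)$ if $\|v\|\lesssim_\eta CR$. This property is preserved by $G$ and by $\Pt$.

\smallskip
\textbf{Step 1}: duality.

For $F\in L^2(\Omega)$, the self-adjointness of $G$ and $\Pt$ gives
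\[
(G(\bu-u_h^*),F)=(\bu-\Pt\bu,GF-\Pt GF)+(\Pt\bu-u_h^*,GF).
\]
The first term is $\lesssim_\eta Ch^2\mathcal F\|F\|$ by \eqref{poinc}, \eqref{uH1} and \eqref{Gbounds}. The second is $\lesssim_\eta CR\|F\|$ by H\"older's inequality, Lemma \ref{lem:key}, (A4) and \eqref{Gbounds}. Likewise, \eqref{A1a} yields $(G(\by-\by_\T),F)=(\by-\by_\T,GF)\lesssim h^2\mathcal F\|F\|$. Therefore
\begin{equation}\label{dual}
G(\bu-u_h^*)=\mathcal O(R),\qquad G(\by-\by_\T)=\mathcal O(R).
\end{equation}

\textbf{Step 2}: consistency.

The definitions of $y^*$ and $p^*$ give
\begin{align*}
\by_\T-y^*&=\big[\by_\T-G(\bu+f)\big]+G(\bu-u_h^*),\\
\bp_\T-p^*&=\big[\bp_\T-m-G(\by-\by_d)\big]+G(\by-\by_\T)+G(\by_\T-y^*).
\end{align*}
Both brackets are $\mathcal O(R)$ by \eqref{A1c} and \eqref{uH1}. With \eqref{dual}, we find $\by_\T-y^*=\mathcal O(R)$, and then $\bp_\T-p^*=\mathcal O(R)$.

\smallskip
\textbf{Step 3}: conclusion.

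By \eqref{A1b} and Step 2, $\Pt(p^*-\bp)=\mathcal O(R)$. Lemma \ref{lem:stab} then shows that $e=\mathcal O(R)$, so that
\begin{align*}
\by_\T-\Pi_\D\by_\D&=(\by_\T-y^*)+Ge=\mathcal O(R),\\
\bp_\T-\Pi_\D\bp_\D&=(\bp_\T-p^*)+G^2e=\mathcal O(R).
\end{align*}
Finally, $\|\widetilde u-\widetilde u_h\|\le\alpha^{-1}\|\bp_\T-\Pi_\D\bp_\D\|$ because $P_{[a,b]}$ is $1$-Lipschitz.
\end{proof}

\begin{proof}[Proof of \eqref{poinc}]
Place the centroid of $K$ at the origin, let $B\subset K$ be the ball of radius ${\rm diam}(K)/\eta$ centred there, and let $v_B$ be the average of $v$ on $B$. By density, we may assume that $v$ is smooth in $K$. Since $v(x)-v(x/\eta)=\int_{1/\eta}^1x\cdot\nabla v(tx)\,{\rm d}t$ and $tK\subset K$, we have $\|v-v(\cdot/\eta)\|_K\le\eta^{d/2}h\|\nabla v\|_K$. Since $K/\eta\subset B$, the Poincar\'e inequality on a ball gives $\|v(\cdot/\eta)-v_B\|_K\le\eta^{d/2}\|v-v_B\|_B\lesssim_\eta h\|\nabla v\|_K$. We conclude with $\|v-\Pt v\|_K\le\|v-v_B\|_K$.
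\end{proof}

\begin{thebibliography}{99}

\bibitem{GDM} J.~Droniou, R.~Eymard, T.~Gallou\"et, C.~Guichard and R.~Herbin. \emph{The Gradient Discretisation Method}. Math\'ematiques et Applications 82, Springer, 2018.

\bibitem{DNS17} J.~Droniou, N.~Nataraj and D.~Shylaja. The gradient discretization method for optimal control problems, with superconvergence for nonconforming finite elements and mixed-hybrid mimetic finite differences. \emph{SIAM J. Control Optim.}, 55(6):3640--3672, 2017. Numbering as in arXiv:1608.01726.

\bibitem{DNS} J.~Droniou, N.~Nataraj and D.~Shylaja. Numerical analysis for the pure Neumann control problem using the gradient discretisation method. \emph{Comput. Methods Appl. Math.}, 18(4):609--637, 2018. Numbering as in arXiv:1705.03256.

\bibitem{Falk} R.~S.~Falk. Error estimates for the approximation of a class of variational inequalities. \emph{Math. Comp.}, 28:963--971, 1974.

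\bibitem{GKVW} F.~Gaspoz, C.~Kreuzer, A.~Veeser and W.~Wollner. Quasi-best approximation in optimization with PDE constraints. arXiv:1904.07049, 2019.

\bibitem{GT} D.~Gilbarg and N.~S.~Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.

\bibitem{Hinze} M.~Hinze. A variational discretization concept in control constrained optimization: the linear-quadratic case. \emph{Comput. Optim. Appl.}, 30:45--61, 2005.

\bibitem{KRS} K.~Kohls, A.~R\"osch and K.~G.~Siebert. A posteriori error analysis of optimal control problems with control constraints. \emph{SIAM J. Control Optim.}, 52:1832--1861, 2014.

\bibitem{KP} K.~Krumbiegel and J.~Pfefferer. Superconvergence for Neumann boundary control problems governed by semilinear elliptic equations. arXiv:1311.6282, 2013.

\bibitem{Lions} J.-L.~Lions. \emph{Optimal Control of Systems Governed by Partial Differential Equations}. Springer, 1971.

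\bibitem{MR} C.~Meyer and A.~R\"osch. Superconvergence properties of optimal control problems. \emph{SIAM J. Control Optim.}, 43(3):970--985, 2004.

\bibitem{Sh} D.~Shylaja. Numerical analysis of optimal control problems governed by fourth-order linear elliptic equations using the Hessian discretisation method. arXiv:2212.06700, 2022.

\end{thebibliography}

\end{document}
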